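# Minimax Rates for Private Convex Optimization over the Box with Arbitrary Gradient Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, the minimax excess empirical risk of convex optimization over the box under $\rho$-concentrated differential privacy. The result holds for every symmetric convex set $K$ of gradients and every sample size $n$. With $\nu=n\sqrt\rho$, the rate is the largest value of $R\,e_R(\Pi)/(\nu\sqrt k)$, where $\Pi\subset K$ is a polytope with at most $e^k$ vertices, $e_R$ is its entropy number, and $R\le\nu\sqrt k$. The same formula holds on every zonoid, including all $\ell_p$-balls with $p\ge2$, and it also gives the optimal error of private mean estimation in the dual norm. The lower bound holds on every symmetric convex domain. The upper bound is attained by diagonal AdaGrad with diagonal Gaussian noise, after clipping is replaced by a nonlinear decomposition of each gradient into logarithmically many layers. We obtain these layers from a converse to Maurey's lemma in $\ell_1$.

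## 1 Introduction

Adaptive gradient methods are most useful when the parameters lie in a box and the gradients are far from isotropic [DHS11, LD19]. Asi, Duchi, Fallah, Javidbakht and Talwar [ADFJT21] asked how much of this advantage survives privacy. Their algorithm, PAGAN, clips gradients to an ellipsoid and adds Gaussian noise of the same shape. They proved it nearly optimal on the box when the gradients are described by coordinatewise bounds $|g_j|\le\sigma_j$ and the sample is large enough.

Coordinatewise bounds discard most of what is known about gradients in a given model. Per-example gradients may be sparse or of low rank, may lie near a union of subspaces, or may come from a finite dictionary. We therefore ask for the cost of privacy when the gradients lie in an *arbitrary* known set $K$.

The answer is a single geometric quantity. Let $\nu=n\sqrt\rho$, which plays the role of $n\varepsilon$. Let $e_R(\Pi)$ be the smallest radius at which $e^R$ balls of the dual norm cover $\Pi$. Define

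$$
\mathcal W=\sup_{k\ge1}\ \sup_{0<R\le\nu\sqrt k}\ \sup_{P\subset K,\ |P|\le e^k}\ \frac{R}{\nu\sqrt k}\;e_R(\operatorname{conv}P).\tag{1}
$$

We show that the minimax risk is $\mathcal W$, up to factors polylogarithmic in $d\nu$. Thus a gradient set is hard exactly when it contains a polytope with large entropy and few vertices. There is no hidden dependence on the number of extreme points of $K$, and no requirement that $n$ be large relative to $d$.

The main obstacle on the box is that errors are measured in $\ell_1$, while Gaussian noise is calibrated to a Euclidean sensitivity. The two norms can differ by $\sqrt d$, and orthogonal projections, the usual tool in Euclidean problems, behave badly in $\ell_1$. We overcome this with a structure theorem (Section 4). If a polytope has much less $\ell_1$-entropy than its number of vertices allows, then many of its vertices lie near a few translates of one subspace. Apart from a part that is negligible in $\ell_1$, the residuals are small in a single weighted Euclidean norm. Consequently the diagonal noise of PAGAN suffices for every gradient set, provided the gradients are suitably encoded and the noisy sums decoded.

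### 1.1 Related Work

Optimal rates are known for Euclidean problems [BST14] and for $\ell_p$-balls with $1\le p\le2$ when the gradients lie in the dual ball [AFKT21, BGN21]. Upper bounds for general domains and norms appear in [TTZ14, GLLST23]. Ghazi et al. [GGKKM24] obtain nearly optimal rates for sparse gradients on a Euclidean ball. To do so they remove the bias of a nonlinear private mean estimator with the randomized telescoping sums of Blanchet and Glynn [BG15], an idea we also use. These works do not give matching bounds for an arbitrary gradient set.

Arbitrary sets have been studied for mean estimation, or equivalently linear query release, beginning with Hardt and Talwar [HT10]. For Euclidean error at all sample sizes, the bounds of [NTZ13, Nik15] are tight up to powers of the logarithm of the universe size, which can be polynomial in $d$. The closest work to ours is by Błasiok, Bun, Nikolov and Steinke [BBNS19]. Their chaining mechanism splits each point into layers and denoises each layer by projection. It is optimal under concentrated privacy at constant accuracy $\alpha$, but their sample complexity bounds differ by a factor $\widetilde O(1/\alpha)$, and they leave the tight dependence on $\alpha$ open. We follow their layered design with different layers. As a by-product we determine the optimal error, up to polylogarithmic factors, in every $\ell_q$ with $1\le q\le2$.

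The structure theorem is related to the geometric lemma of Milman and Szarek [MS00] for Euclidean polytopes, and to the connections among entropy, Gaussian small-ball probabilities and low-rank approximation [KL93, LL99]. The lower bound uses the pinning argument of [Mon08, RT12].

## 2 Preliminaries and notation

Let $\mathcal X\subset\mathbb R^d$ be a symmetric convex body, with dual norm $\|g\|=\max_{x\in\mathcal X}\langle x,g\rangle$. Let $K\ne\{0\}$ be compact, convex and symmetric, and put $\kappa=\max_{g\in K}\|g\|$. A dataset consists of $n$ convex losses $F_i:\mathcal X\to\mathbb R$, each with a subgradient in $K$ at every point. We wish to minimize $f=\frac1n\sum_iF_i$.

**Definition 1** ([BS16]). An algorithm is *$\rho$-zCDP* if, on datasets differing in one entry, its output distributions have Rényi divergence of order $\gamma$ at most $\gamma\rho$ for all $\gamma>1$.

We use four facts from [BS16].

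- The parameters $\rho$ add under adaptive composition.
- Adding $\mathsf N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ costs $\Delta^2/(2\sigma^2)$.
- On datasets differing in $b$ entries, the outputs have KL divergence at most $\rho b^2$.
- A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private.

Let $\mathfrak M$ be the infimum over $\rho$-zCDP algorithms of the worst-case value of $\mathbb Ef(\hat x)-\min_{\mathcal X}f$. Let $\mathfrak M^{\rm mean}$ be the corresponding minimax value of $\mathbb E\|\hat g-\frac1n\sum_ig_i\|$ for $g_1,\dots,g_n\in K$. We assume $\rho\le1$ and $\nu=n\sqrt\rho\ge1$. For $\nu<1$, a two-point argument shows that both risks are of order $\kappa$.

Taking $P=\{\pm g\}$, $k=1$ and $R=1/2$ in (1) gives the first inequality below, and the second is immediate from (1):

$$
\kappa\le2\nu\mathcal W,\qquad e_R(\operatorname{conv}P)\le\mathcal W\max\{1,\nu\sqrt k/R\}\quad\text{for }P\subset K,\ |P|\le e^k,\ k\ge1.\tag{2}
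$$

A *zonotope* is a linear image of a box, and a *zonoid* is a limit of zonotopes. Zonoids are the bodies whose dual norm embeds isometrically in $L_1$. They include ellipsoids and $\ell_p$-balls with $2\le p\le\infty$.

**Notation.** The letters $c,C$ denote absolute constants. Let $\ell$ be the least odd integer above $C_0\log(2d\nu)$, for a sufficiently large absolute constant $C_0$. We write $a\lesssim b$ for $a\le\ell^Cb$, and $a\approx b$ when $a\lesssim b\lesssim a$. Products, absolute values and inequalities of vectors are coordinatewise. The unit $\ell_1$-ball is $B_1$.

A *weight vector* $w$ has positive entries summing to one. We set $\|y\|_w^2=\sum_jy_j^2/w_j$ and let $E_w$ be the unit ball of this norm. Then $E_w\subset B_1$. If $\bar w$ is the average of $J$ weight vectors, one of which is $w$, then $E_w\subset\sqrt J E_{\bar w}$.

## 3 Private gradient methods for arbitrary gradient sets

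Our main result is the following.

**Theorem 1.** *If $\mathcal X$ is a zonoid, then for every $K$ and all $\rho\le1\le\nu$,*
$$
\frac{c\,\mathcal W}{\log^2(2\nu)}\ \le\ \mathfrak M,\ \mathfrak M^{\rm mean}\ \le\ C\log^C(2d\nu)\,\mathcal W.
$$
*If instead $Z\subset\mathcal X\subset\lambda Z$ for a zonoid $Z$, the same bounds hold with the right side multiplied by $\lambda$.*

We first give the algorithm for $\mathcal X=[-1,1]^d$, whose dual norm is $\ell_1$. Section 3.2 treats other domains, and Section 5 gives the lower bound.

Let $R$ range over $1,2,4,\dots,R_*$, where $\nu^2\le R_*<2\nu^2$. The following object replaces clipping.

**Definition 2.** An *$(a,\Lambda)$-layering* of $K$ is a finitely supported random choice of a weight vector $w$, maps $\phi_R:K\to\mathbb R^d$, and finite sets $\mathcal C_R\subset\operatorname{conv}\phi_R(K)$, such that:

1. $\|\phi_R(g)\|_w\le a\nu/\sqrt R$ for all $g\in K$;
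2. $\mathcal C_R$ is an $a$-net of $\operatorname{conv}\phi_R(K)$ in $\ell_1$, and $\log|\mathcal C_R|\le\Lambda R$;
3. $\mathbb E\|g-\sum_R\phi_R(g)\|_1\le a$ for all $g\in K$.

A layer of high sensitivity therefore has low entropy, which allows most of its noise to be removed.

**Proposition 1.** *Every $K$ has an $(a,\Lambda)$-layering with $\mathcal W\le a\lesssim\mathcal W$ and $1\le\Lambda\lesssim1$.*

Fix such a layering. Put $\bar w=\frac12\mathbb Ew+\frac1{2d}\mathbf 1$, let $b_*$ be the least power of two above $3\nu\sqrt d$, and put $a'=C\ell^3\sqrt\Lambda\,a$ for a large constant $C$. Algorithm 1 estimates a mean using roughly a $1/b^2$ share of the privacy budget. Its decoding step is the minimum distance estimator of Yatracos [Yat85].

> **Algorithm 1:** $\mathrm{Est}_b(g_1,\dots,g_n)$, for $b\in\{1,2,4,\dots,b_*\}$
>
> If $b=b_*$, return $0$. Otherwise return the coordinatewise median of $\ell$ independent runs of the following steps.
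>
> 1. Draw $(w,(\phi_R,\mathcal C_R)_R)$ from the layering.
> 2. For each $R$, release $y_R=\frac1n\sum_i\phi_R(g_i)+\mathsf N(0,\sigma_R^2\operatorname{diag}(w))$, where $\sigma_R=2\ell^2ab/\sqrt R$.
> 3. Let $\mathcal T_R$ contain a norming functional for each difference of two points of $\mathcal C_R$, in the norm with unit ball $B_1+bE_w$. Choose $\hat y_R\in\mathcal C_R$ to minimize $\max_{x\in\mathcal T_R}|\langle x,\hat y_R-y_R\rangle|$.
> 4. Output $\sum_R\hat y_R$.

> **Algorithm 2:** Private AdaGrad with layered gradients
>
> 1. Set $T=b_*^2$. For $t\le T$ and dyadic $b<b_*$, draw independent $I_{t,b}\sim\mathrm{Bernoulli}(b^2/T)$. If $\sum_tI_{t,b}>\ell b^2$ for some $b$, return $0$.
> 2. Set $x^1=0$. For $t=1,\dots,T$:
>    - Choose $g_i\in\partial F_i(x^t)\cap K$ for each $i$.
>    - For each $b$ with $I_{t,b}=1$, compute $D_{t,b}=\mathrm{Est}_b(g_{1:n})-\mathrm{Est}_{2b}(g_{1:n})$. Let $\tilde D_{t,b}$ be an $\ell_1$-nearest point to it in $3a'bE_{\bar w}$.
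>    - Obtain $x^{t+1}$ by a projected diagonal AdaGrad step, with stepsize $\sqrt2$, on $\hat g^t=\sum_bI_{t,b}(T/b^2)\tilde D_{t,b}$.
> 3. Return $\bar x=\frac1T\sum_tx^t$.

**Lemma 1.** *$\mathrm{Est}_b$ is $\rho/(2\ell^2b^2)$-zCDP, and Algorithm 2 is $\rho$-zCDP.*

*Proof.* Layer $R$ has $\|\cdot\|_w$-sensitivity at most $2a\sqrt{\rho/R}$, so one release costs at most $\rho/(2\ell^4b^2)$. A call makes at most $\ell^2$ releases. In Algorithm 2 the coins are independent of the data. There are at most $\ell$ levels $b$, and each is used at most $\ell b^2$ times, at a cost of at most $\rho/(\ell^2b^2)$ per use. ∎

### 3.1 Convergence on the box

The estimators become less accurate as $b$ grows, but the additional error stays in one fixed diagonal ellipsoid. This is the kind of error that AdaGrad can average away. The proofs for this section are in Appendix C.

**Lemma 2.** *For all $g_1,\dots,g_n\in K$, we have $\|\mathrm{Est}_b\|_1\le\nu a'$, and with probability at least $1-1/\nu$,*
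$$
\mathrm{Est}_b-\frac1n\sum_ig_i\in a'(B_1+bE_{\bar w}).
$$

**Theorem 2.** *On $\mathcal X=[-1,1]^d$, Algorithm 2 satisfies $\mathbb Ef(\bar x)-\min f\le C\ell a'\lesssim\mathcal W$. The estimator $\mathrm{Est}_1$ has expected $\ell_1$-error at most $Ca'$.*

### 3.2 Other domains and examples

Every zonoid is within a factor of two of a linear image of a box of dimension $O(d\log 2d)$ [Tal90]. Together with an exact penalty, this gives the upper bounds in Theorem 1. It also covers the permutation-invariant members of the class on which Levy and Duchi [LD19] prove diagonal gradient methods optimal without privacy.

**Corollary 1.** *Suppose $\mathcal X$ is invariant under sign changes and permutations of coordinates, and $\{x^2:x\in\mathcal X\}$ is convex. Then $\mathfrak M\approx\mathfrak M^{\rm mean}\approx\mathcal W$ for every $K$.*

We evaluate (1) in two cases on the box. Both use Maurey's lemma in the following form: if $P\subset[-1,1]^j$ and $|P|\le e^k$, then $e_R(\operatorname{conv}P)\le Cj\sqrt{k/R}$ in $\ell_1$.

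**Example 1** (coordinatewise bounds). For $K=[-1,1]^j$, the quantity $\mathcal W$ is of order $j\min\{1,\sqrt j/\nu\}$. The upper bound follows from Maurey's lemma and the exponential decay of entropy numbers beyond $R=j$. The lower bound follows from $k=j$ and the volume estimate $e_j(K)\ge cj$.

Now let $K=\prod_j[-\sigma_j,\sigma_j]$ with $\sigma_1\ge\sigma_2\ge\cdots$. Split the coordinates into dyadic blocks and use $\mathcal W(K_1+\dots+K_J)\le J\sum_i\mathcal W(K_i)$. This gives
$$
\mathfrak M\approx\max_j\ j\sigma_j\min\{1,\sqrt j/\nu\}.
$$
For $\nu\ge\sqrt d$ we recover the rate $(\sum_j\sigma_j^{2/3})^{3/2}/\nu$ of [ADFJT21].

**Example 2** (a linear layer). Let $\mathcal X=[-1,1]^{D\times D}$ and $K=\operatorname{conv}\{uv^\top:u,v\in\{\pm1\}^D\}$, and suppose $\sqrt D\le\nu\le D^{3/2}$. Since $K$ has at most $e^{2D}$ vertices, Maurey's lemma gives $\mathcal W\le CD^{9/4}/\sqrt\nu$.

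For the converse, divide the rows into $r=\lfloor\nu/\sqrt D\rfloor$ nearly equal groups. By Khintchine's inequality and duality, $K$ contains every matrix whose rows agree within groups and whose entries are at most $1/\sqrt{2r}$ in absolute value. Hence $e_{rD}(K)\ge cD^2/\sqrt r$, and $\mathfrak M\approx D^{9/4}/\sqrt\nu$. Coordinatewise bounds give only $\min\{D^2,D^3/\nu\}$, which is trivial at $\nu=D$.

## 4 Constructing the layers

Suppose a set lies in $N+V+\eta(B_1+\sqrt mE_w)$, where $\log|N|\le k$ and $V$ is a subspace of dimension $mk$. Maurey's sampling argument, with $m$ samples, shows that its convex hull has $\ell_1$-entropy $\widetilde O(mk)$ at scale $O(\eta)$. The next theorem is a converse.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $P$ be a multiset of at most $e^k$ points in $\kappa B_1\subset\mathbb R^d$. Let $m\ge1$ be an integer, let $\eta>0$, and let $\ell\ge C_1\log(2dm(1+\kappa/\eta))$ be an odd integer. Suppose that*
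$$
k\ge\ell,\qquad H:=mk\,\ell^{-100}\ge\ell,\qquad e_H(\operatorname{conv}(\pm P))\le\eta\ \text{ in }\ell_1.
$$
*Then there are $N\subset P$ with $\log|N|\le k/\ell^2$, a subspace $V$ with $\dim V\le\ell^6mk$, and a weight vector $w$, such that at least half of $P$ lies in*
$$
N+V+\ell^{80}\eta\,(B_1+\sqrt m\,E_w).
$$

The proof, in Appendix A, repeatedly decreases a Huber potential. When the residuals have large isolated coordinates, a group-testing argument shows that these coordinates can be described with few bits. Otherwise the residuals are close to vectors that are bounded coordinatewise and orthogonal to $V$. For such vectors, $\ell_1$ information modulo $V$ becomes Euclidean information, and Gaussian methods apply.

To prove Proposition 1, we apply Theorem 3 at each scale $R$ and take differences of successive residuals (Appendix B).

## 5 Lower bounds for private optimization

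The lower bound needs no further assumption on the domain.

**Theorem 4.** *For every symmetric convex body $\mathcal X$, every $K$, and all $\rho\le1\le\nu$,*
$$
\min\{\mathfrak M,\mathfrak M^{\rm mean}\}\ge c\,\mathcal W/\log^2(2\nu).
$$

The usual packing argument shows that an accurate private estimator forces $K$ to have entropy $O(\nu^2)$. We need the stronger bound $\widetilde O(\nu\sqrt k)$ for each polytope with $e^k$ vertices.

Represent a point of the polytope by a distribution on its vertices, at KL divergence $\tau\le k$ from a reference distribution. Run the private algorithm on about $\nu/\sqrt\tau$ sampled vertices, each repeated about $\sqrt{\tau/\rho}$ times. Privacy and accuracy together yield a new representation at divergence $\tau/2$, while the new reference takes only $O(\nu\sqrt\tau)$ nats to describe. These costs form a geometric series. Appendix D gives the proof.

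**Scope.** The results concern empirical risk and a known set $K$. The algorithm uses exponentially large nets, and we have not tried to reduce the large power of the logarithm.

The upper bounds transfer to $(\varepsilon,\delta)$-privacy, but we claim the lower bound only for zCDP. For mean estimation this restriction is necessary. Let $K$ be the symmetric convex hull of $e^{n^2}$ Euclidean unit vectors whose inner products are at most $1/n$ in absolute value. At $\rho=1$ we have $\mathcal W\ge c$. Under approximate privacy with $\varepsilon=1$, random rounding to vertices followed by a thresholded histogram has error $O(\log(1/\delta)/\sqrt n)$.

# Appendix

## A Proof of Theorem 3

Since $C_1$ is large, a positive power of $\ell$ absorbs any absolute constant that appears below.

### A.1 Intermediate results

Let $G$ be a standard Gaussian vector in a $d$-dimensional Euclidean space. We use three published results.

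- **(G1)** For a closed set $T$, $\mathbb E\operatorname{dist}(G,T)^2\le2\log(1/\mathbb P(G\in T))$. This is Talagrand's transportation inequality [Tal96], applied to $G$ conditioned on $T$.
- **(G2)** For any seminorm $p$ and square-integrable map $F$, the matrix $A=\mathbb E[F(G)G^\top]$ satisfies $\mathbb E\,p(AG)^2\le C\log^2(2d)\,\mathbb E\,p(F(G))^2$. This is Pisier's bound on the $K$-convexity constant [Pis89, Chapter 2].
- **(G3)** A finite set $A$ is covered by at most $\exp(Cr^{-2}(\mathbb E\max_{y\in A}\langle G,y\rangle)^2)$ Euclidean balls of radius $r$. This is Sudakov's inequality [Pis89, Chapter 5].

We also need to turn a bound on mutual information into a short list.

**Lemma 3.** *Let $X,U$ be finitely supported, with $I(X;U)\le I$ and $\mathbb P((X,U)\in\mathcal G)\ge1-\epsilon$, where $\epsilon\le1/4$. There is a list of at most $\exp(CI/\epsilon^3)$ values such that, with probability at least $1-4\epsilon$, some $u$ in the list has $(X,u)\in\mathcal G$.*

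*Proof.* If $I\le\epsilon^2$, Pinsker's inequality shows that one independent copy of $U$ succeeds with probability at least $1-2\epsilon$, so a single value suffices.

Otherwise put $p(x)=\mathbb P((x,U)\in\mathcal G\mid X=x)$ and $q(x)=\mathbb P((x,U)\in\mathcal G)$. Data processing gives $\mathbb E[p(X)\log(1/q(X))]\le I+1$. By two applications of Markov's inequality, $q(X)\ge e^{-2(I+1)/\epsilon}$ with probability at least $1-3\epsilon$. A list of $\lceil e^{2(I+1)/\epsilon}\log(1/\epsilon)\rceil$ independent copies of $U$ therefore succeeds on average. ∎

### A.2 The potential

For $s\in\mathbb R^d$ with positive entries, define the Huber function
$$
h_s(y)=\sum_j\max_{|\psi|\le1}\left(\psi y_j-s_j\psi^2/2\right).
$$
Its $j$th term is $y_j^2/(2s_j)$ if $|y_j|\le s_j$, and $|y_j|-s_j/2$ otherwise. It is $1$-Lipschitz in $\ell_1$, and $h_s(y)\le\sum_jy_j^2/(2s_j)$.

A *state* consists of a set of live points of $P$, a partition of them into cells, a center $c(z)\in\mathbb R^d$ that is constant on each cell, and a subspace $V$. For $z$ uniform on $P$, its potential is
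$$
\Phi=\min_{s\ge(\eta/d)\mathbf 1}\ \min_{v:P\to V}\left\{\frac{\|s\|_1}{2M}+\mathbb E\big[1_{z\text{ live}}\,h_s(z-c(z)-v(z))\big]\right\},\qquad M=\ell^{85}m.
$$

Fix a minimizer. Put $\beta(z)=z-c(z)-v(z)$ for live $z$ and $\beta(z)=0$ otherwise. Let $\psi(z)$ be $\beta(z)/s$ clipped to $[-1,1]^d$, and write $\beta=s\psi+o$. Then $h_s(\beta)=\frac12\sum_js_j\psi_j^2+\|o\|_1$. The definition of $\Phi$ and the first-order conditions in $v$ and $s$ give
$$
\|s\|_1\le2M\Phi,\qquad\psi(z)\perp V,\qquad\mathbb E\psi_j(z)^2\le1/M\ \text{ for all }j.\tag{3}
$$

A *random pair* is $x=(z,z')$, where $z'$ is uniform in the cell of $z$, and $z'=z$ if $z$ is not live. Swapping $z$ and $z'$ preserves its distribution. Define
$$
u=z-z',\qquad Y=\beta(z)-\beta(z'),\qquad\zeta=\tfrac12(\psi(z)-\psi(z')),\qquad\bar o=o(z)-o(z').
$$
Each of these changes sign under the swap. Moreover,
$$
u-Y\in V,\quad Y=2s\zeta+\bar o,\quad\zeta\perp V,\quad\|\zeta\|_\infty\le1,\quad\mathbb E\zeta_j^2\le1/M.\tag{4}
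$$

In the next two lemmas we assume that
$$
\Phi\le\omega,\qquad\ell^{33}\eta\le\omega\le\kappa+\eta,\qquad\dim V\le\ell^6mk.
$$
Discarded fractions are measured relative to all of $P$.

### A.3 Removing spikes

**Lemma 4.** *If $\mathbb E\|o\|_1>\omega\ell^{-14}$, we can decrease $\Phi$ by at least $\frac12\omega\ell^{-14}$. This leaves $V$ unchanged, discards at most a $4\ell^{-17}$ fraction of points, and multiplies the number of cells by at most $\exp(k\ell^{-19})$.*

*Proof.* Let $x_1,\dots,x_L$ be independent random pairs, where $L=\lfloor M/600\rfloor$, and put $S=\sum_iY(x_i)$.

*Describing the sum.* The average of the $u(x_i)$ lies in $2\operatorname{conv}(\pm P)$. It can be rounded with $\ell_1$-error $2\eta$ and entropy at most $H$.

The average of the $u(x_i)-Y(x_i)$ lies in $V$. Its expected norm is at most $CM(\kappa+\eta)$, because $\|\beta\|_1\le h_s(\beta)+\|s\|_1/2$. Round it with error $\eta$ by giving its dyadic radius and then a point of a net of the corresponding ball in $V$. By Jensen's inequality, this takes entropy at most $\ell(\dim V+1)$.

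We obtain a symmetric function $\hat S$ of $(x_1,\dots,x_L)$ with entropy at most $\ell^8mk$, such that $\xi=|S-\hat S|$ satisfies $\|\xi\|_1\le3L\eta$. By independence and symmetry, $I(x_1;\hat S)\le\ell^8mk/L$.

*The error seen by one pair.* Let $q_j(x)$ be the least $t\ge0$ with $\mathbb P(\xi_j>t\mid x_1=x)\le1/8$. Fix $j$ and $t$. Put $p_t=\mathbb P(q_j(x_1)>t)$, and let $A$ count the indices $i$ with $q_j(x_i)>t$. Then
$$
\mathbb E[A1_{\xi_j>t}]\ge Lp_t/8,\qquad\mathbb EA^2\le Lp_t+(Lp_t)^2.
$$
Cauchy–Schwarz gives $\mathbb P(\xi_j>t)\ge\min\{1,Lp_t\}/128$.

Let $s'_j=\inf\{t\ge0:Lp_t\le1\}$ and $r_j(x)=(q_j(x)-s_j')_+$. Integrating over $t$ and summing over $j$ yields
$$
\|s'\|_1+L\,\mathbb E\|r(x)\|_1\le384L\eta.\tag{5}
$$

*Describing one pair.* Since $o_j\ne0$ implies $|\psi_j|=1$, the probability that $\bar o_j(x_i)\ne0$ for some $i\ge2$ is at most $2L/M$. By (4) and Chebyshev's inequality,
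$$
\mathbb P\Big(\Big|\sum_{i\ge2}Y_j(x_i)\Big|>s_j/4\Big)\le66L/M\le1/8.
$$
Given $x_1=x$, we therefore have $|\hat S_j-Y_j(x)|\le s_j/4+q_j(x)$ with probability at least $3/4$.

Let $U$ be the coordinatewise median of $\ell$ copies of $\hat S$ that are independent given $x_1=x$. Then $I(x;U)\le Ck\ell^{-76}$. Put $\tilde s=s+4s'$. By Hoeffding's inequality, a union bound over coordinates, and (5), with probability at least $1-\ell^{-17}$,
$$
|U-Y(x)|\le\tilde s/4+r(x)\quad\text{and}\quad\|r(x)\|_1\le C\ell^{17}\eta.\tag{6}
$$
Lemma 3 gives a list of at most $\exp(k\ell^{-19})$ vectors $U$ such that (6) holds for some member of the list, except on pairs of total probability $4\ell^{-17}$.

*Updating the state.* In each cell choose the representative $z'$ with the fewest failures, and discard the points $z$ for which $(z,z')$ fails. Split the remaining points according to their list element $U$. The vector $\hat\beta=\beta(z')+U$ is constant on each new cell. Let $\hat o$ be its soft threshold at level $\tilde s/4$, and add $\hat o$ to the center. By (6),
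$$
|\beta(z)-\hat o|\le\min\{|\beta(z)|,\tilde s/2\}+r(z,z').
$$

We also have $h_{\tilde s}(\min\{|\beta|,\tilde s/2\})\le h_s(\beta)-\frac34\|o\|_1$. Indeed, a coordinate with $|\beta_j|\le s_j$ contributes no more than before. A coordinate with $|\beta_j|>s_j$ contributes at most $|\beta_j|/4$ in place of $|\beta_j|-s_j/2$. Discarding a point removes a term $h_s(\beta)\ge\|o\|_1$. Evaluating the new potential at $\tilde s$ and the old $v$ gives
$$
\Phi_{\rm new}\le\Phi-\tfrac34\mathbb E\|o\|_1+C\ell^{17}\eta\le\Phi-\tfrac12\omega\ell^{-14}.\qquad∎
$$

### A.4 Compressing bounded residuals

**Lemma 5.** *If $\mathbb E\|o\|_1\le\omega\ell^{-14}$, we can reach a state with $\Phi\le\omega/2$. This increases $\dim V$ by at most $\ell^5mk$, discards at most a $5\ell^{-2}$ fraction of points, and multiplies the number of cells by at most $\exp(k\ell^{-5})$.*

*Proof.* Use the inner product $\langle y,y'\rangle_s=\sum_js_jy_jy'_j$, with norm $|\cdot|_s$ and standard Gaussian $G$. By (3) and (4), $\mathbb E|\zeta|_s^2\le2\omega$. Let $\Omega$ be the set of pairs with
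$$
\|\bar o\|_1\le\omega\ell^{-12}\quad\text{and}\quad|\zeta|_s\le\ell\sqrt\omega.
$$
It is invariant under swaps, has probability at least $1-4\ell^{-2}$, and has at most $e^{2k}$ elements. Put $t=\ell^{-5}\sqrt{k\omega}$.

*Step 1: normalized sums have small Gaussian width.* For a list of $m$ pairs from $\Omega$, let $S$ be the sum of their $\zeta$'s, and let $i\ge0$ be the least integer with $\|S\|_\infty\le2^i\ell$. Let $\mathcal S$ be the set of all resulting vectors $2^{-i}S$. It has at most $e^{2mk}$ elements, each of squared norm at most $2M\omega\ell^2$.

Group the lists by $i$ and by the $\eta$-ball of the given cover that contains $\frac1{2m}\sum u$. There are at most $\ell e^H\le e^{2H}$ groups. For two lists in one group, $D=S-S'$ is orthogonal to $V$ in the standard inner product. Hence (4) gives
$$
2|D|_s^2=\Big\langle D,\ \sum u-\sum u'-\sum\bar o+\sum\bar o'\Big\rangle\le2^{i+1}\ell\,(4m\eta+2m\omega\ell^{-12}).
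$$
After normalization, each group thus has squared diameter at most $6m\omega\ell^{-11}$. Apply the Gaussian maximal inequality to one representative of each group, and then to the differences from these representatives:
$$
\mathbb E\max_{y\in\mathcal S}|\langle G,y\rangle_s|\le C\sqrt{HM\omega\ell^2}+C\sqrt{m^2k\omega\ell^{-11}}\le tm/2.\tag{7}
$$

*Step 2: a small-ball estimate.* Define $\Gamma(S)=\log(\frac1d\sum_j\cosh S_j)$, so that $\Gamma(S)\ge\max\{0,\|S\|_\infty-\log2d\}$. Among all lists of at most $m$ pairs from $\Omega$, choose one maximizing
$$
\langle G,S\rangle_s-tm\,\Gamma(S)-t\cdot(\text{length of the list}).
$$
The empty list has value zero. If the maximizer has length $m$, then $\langle G,S\rangle_s\ge tm(1+\Gamma(S))\ge2^itm$, with $i$ as in Step 1. By (7), this has probability at most $1/2$. So some fixed list of length less than $m$ is the maximizer with probability at least $e^{-3mk}$. Let $S$ be its sum.

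Let $p$ be the probability vector with $p_j\propto\cosh S_j$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$
\Gamma(S+\zeta)-\Gamma(S)\le\langle\nabla\Gamma(S),\zeta\rangle+\sum_jp_j\zeta_j^2.
$$
Let $\Omega'\subset\Omega$ consist of the pairs with $\sum_jp_j\zeta_j^2\le1/m$. It is invariant under swaps, and by (4) its probability is at least $1-4\ell^{-2}-m/M\ge1-5\ell^{-2}$.

When the fixed list is the maximizer, appending a pair or its swap cannot increase the objective. With $g_0=tm\nabla\Gamma(S)/s$, the convex set
$$
T=\{g:\ |\langle g-g_0,\zeta\rangle_s|\le2t\ \text{ for all pairs in }\Omega'\}
$$
therefore satisfies $\mathbb P(G\in T)\ge e^{-3mk}$.

*Step 3: linearization.* Work in an orthonormal basis for $\langle\cdot,\cdot\rangle_s$. Let $\pi_T$ be the projection onto $T$, and put $A=\mathbb E[(G-\pi_TG)G^\top]$. Bessel's inequality and (G1) give $\|A\|_F^2\le6mk$. Apply (G2) to $F(G)=\pi_TG-g_0$ and the seminorm $\max_{\Omega'}|\langle\cdot,\zeta\rangle_s|$:
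$$
\mathbb E\max_{\Omega'}|\langle G,(I-A)^\top\zeta\rangle_s|\le\ell t.
$$
By (G3), the vectors $(I-A)^\top\zeta$ are covered by at most $\exp(k\ell^{-5})$ balls of radius $\sqrt\omega/(2\ell)$.

Let $V'$ be spanned by the left singular vectors of $A^\top$ with singular value above $1/(2\ell^2)$. Then $\dim V'\le24\ell^4mk\le\ell^5mk$, and each $A^\top\zeta$ is within $\sqrt\omega/(2\ell)$ of $V'$. Every pair in $\Omega'$ thus satisfies
$$
\zeta=y+v'+e,\qquad v'\in V',\quad|e|_s\le\sqrt\omega/\ell,
$$
where $y$ is the center of one of the covering balls.

*Step 4: updating the state.* In each cell choose the representative $z'$ with the fewest pairs $(z,z')\notin\Omega'$, and discard the corresponding points $z$. Split the rest according to $y$. Use the center $z'+2sy$ and the subspace $V+sV'$. By (4), the new residual can be taken to be $2se+\bar o$. Evaluating the potential at $s/\ell+(\eta/d)\mathbf 1$ gives
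$$
\Phi_{\rm new}\le\frac\omega\ell+\eta+2\ell\max|e|_s^2+\omega\ell^{-12}\le\frac\omega2.\qquad∎
$$

### A.5 Completing the proof

Start with all points live in one cell, with center $0$, $V=\{0\}$ and $\omega=\kappa+\eta$. Then $\Phi\le\omega$. While $\omega\ge\ell^{33}\eta$, apply Lemma 4 until its hypothesis fails, then apply Lemma 5 and halve $\omega$.

There are at most $\ell$ rounds, each with at most $2\ell^{14}$ applications of Lemma 4. Hence $\dim V\le\ell^6mk$ throughout. In total we discard at most a quarter of $P$, and the logarithm of the number of cells is at most $3k\ell^{-4}\le k/\ell^2$.

At the end, $\Phi\le\ell^{33}\eta$. By Markov's inequality, at least half of $P$ is live and has $h_s(\beta)\le4\Phi$. Put $w=s/\|s\|_1$. For these points,
$$
\|o\|_1\le4\Phi,\qquad\|s\psi\|_w^2=\|s\|_1\sum_js_j\psi_j^2\le16M\Phi^2.
$$
Let $N$ contain one such point from each cell that has one. All these points lie in $N+V+8\Phi(B_1+\sqrt ME_w)$, which proves the theorem. ∎

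## B Proof of Proposition 1

First fix a finitely supported distribution $Q$ on $K$. For each dyadic $R\le R_*$, set
$$
k=\ell\max\{1,R^2/\nu^2\},\qquad m=\lceil\ell^{101}R/k\rceil,\qquad\eta_R=\mathcal W\max\{1,\nu/R\}.
$$
Then $mk\lesssim R$, $\eta_R\sqrt m\lesssim\mathcal W\nu/\sqrt R$, and $H=mk\ell^{-100}\ge\ell R\ge\ell$. By (2), Theorem 3 applies with $\eta=\eta_R$ to every multiset of at most $e^k$ points of $K$. Its condition on $\ell$ holds because $m\lesssim\nu^2$, $\kappa/\eta_R\le2\nu$, and $C_0$ is large.

**From a sample to $Q$.** We round the sets produced by Theorem 3 as follows.

- Round the points of $N$ to a fixed $\eta_R$-net of $K$.
- Round the entries of $w$ up to multiples of $1/d$, and renormalize.
- Round $V$ to a subspace of the same dimension, from a net of orthogonal projections with operator-norm precision $e^{-\ell}$.

Only vectors of $V$ with norm at most $2\kappa+2\ell^{80}\eta_R\sqrt m$ are needed to cover points of $K$. After the radius is increased by a constant factor, the rounded set therefore contains every point of $K$ that the original contained.

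The rounded sets form a family whose cardinality has logarithm at most $Cd^2\ell e^{k/2}$. Since $k\ge\ell$, Hoeffding's inequality and a union bound give a sample $P$ of size $\lfloor e^k\rfloor$ on which every set in the family has frequency within $1/4$ of its $Q$-probability. Theorem 3, applied to $P$, then gives a rounded set of $Q$-probability at least $1/4$.

Repeat this $O(\ell)$ times, each time conditioning $Q$ on the uncovered points. Take the union of the sets $N$, the sum of the subspaces, and the average of the weights. Outside a set of $Q$-probability $1/(\ell\nu)$, we obtain
$$
g\in N_R+V_R+\beta_R(g),\qquad\beta_R(g)\in\ell^C\Big(\eta_RB_1+\frac{\mathcal W\nu}{\sqrt R}E_{w_R}\Big),\tag{8}
$$
with $N_R\subset K$ and $\dim V_R\lesssim R$.

If $R>\nu$, then $\log|N_R|\lesssim R^2/\nu^2$. If $R\le\nu$, then $k=\ell$, so each application of Theorem 3 has $|N|=1$. In that case we add these $O(\ell)$ points to $V_R$ and take $N_R=\{0\}$. By (2), relation (8) also holds for $R=1/2$, with $\beta_{1/2}(g)=g$ and $N_{1/2}=V_{1/2}=\{0\}$.

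**The layers.** If $g$ has a representation (8) for every $R$, put $p_R=\beta_{R/2}-\beta_R$. Then
$$
g=\sum_Rp_R(g)+\beta_{R_*}(g),\qquad\|\beta_{R_*}(g)\|_1\lesssim\mathcal W.
$$
Also $p_R(g)\in N_R-N_{R/2}+V_R'$, where $V'_R=V_R+V_{R/2}$. With $\tilde w=(w_R+w_{R/2})/2$, we can write
$$
p_R(g)=y'+y'',\qquad\|y'\|_1\lesssim\eta_R,\qquad\|y''\|_{\tilde w}\lesssim\mathcal W\nu/\sqrt R.
$$
Define $\phi_R(g)=y''$ if $R>\nu$, and $\phi_R(g)=p_R(g)$ if $R\le\nu$. On all other $g$, set every layer to zero. Then
$$
\mathbb E_Q\Big\|g-\sum_R\phi_R(g)\Big\|_1\lesssim\mathcal W+\kappa/\nu\lesssim\mathcal W.\tag{9}
$$

**Sensitivity.** For $R>\nu$, the required bound holds with the weights $\tilde w$. For $R\le\nu$ we change the weights as in Lewis [Lew78]. Let $D=\dim V_R'$, which we may assume is positive. For a weight vector $w'$, the leverage scores
$$
\tau_j(w')=\max_{0\ne v\in V_R'}\frac{v_j^2/w'_j}{\|v\|_{w'}^2}
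$$
are continuous in $w'$ and sum to $D$. Brouwer's theorem, on the weight vectors $w'\ge\tilde w/2$, gives a solution of $w'=\tilde w/2+\tau(w')/(2D)$. Thus $|v_j|/w'_j\le\sqrt{2D}\,\|v\|_{w'}$ for $v\in V'_R$.

For $v=p_R(g)=y'+y''$, expand $\|v\|_{w'}^2=\sum_jv_j(y'_j+y''_j)/w_j'$ to obtain
$$
\|v\|_{w'}\le\sqrt{2D}\,\|y'\|_1+\sqrt2\,\|y''\|_{\tilde w}\lesssim\mathcal W\nu/\sqrt R.
$$
Averaging the weights over all $R$ gives property 1 of Definition 2.

**Entropy.** Put $\Pi=\operatorname{conv}(N_R\cup N_{R/2}\cup\{0\})$. The set $\operatorname{conv}\phi_R(K)$ is within $\ell_1$-distance $\lesssim\mathcal W$ of the sum of $\Pi-\Pi$ and a ball of $V_R'$ of radius $\lesssim\nu\mathcal W$. The ball has entropy $\lesssim R$ at scale $\mathcal W$. For $R\le\nu$ we have $\Pi=\{0\}$. For $R>\nu$, (2) shows that $\Pi$ has entropy $\lesssim\nu\sqrt{R^2/\nu^2}=R$ at scale $\mathcal W$. Moving the covering centers into $\operatorname{conv}\phi_R(K)$ doubles the radius and gives property 2.

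**Removing $Q$.** Let $K_0$ be a finite $\mathcal W$-net of $K$. For each distribution $Q$ on $K_0$ we have a deterministic construction satisfying properties 1 and 2 and (9). The vectors of errors of these constructions form a bounded subset of $\mathbb R^{K_0}$, so finitely many of them approximate all of them to within $\mathcal W$ in every entry. The minimax theorem gives a finite mixture with expected error $\lesssim\mathcal W$ at every point of $K_0$. Compose the maps with rounding to $K_0$, and move the net centers into the new convex hulls. This proves the proposition. ∎

## C Proofs of Section 3

### C.1 Proof of Lemma 2

For $b=b_*$, (2) gives $K\subset\kappa\sqrt{2d}\,E_{\bar w}\subset ab_*E_{\bar w}$, and the claim follows. Let $b<b_*$. Each run has $\ell_1$-norm at most $\sum_Ra\nu/\sqrt R\le4a\nu$, so the median has norm at most $4\ell a\nu\le\nu a'$.

Consider one run. Let $\|\cdot\|_{(b)}$ be the norm with unit ball $B_1+bE_w$, and let $Z_R$ be the Gaussian noise in $y_R$. Choose $y\in\mathcal C_R$ within $\ell_1$-distance $a$ of $y_R-Z_R$. The choice of $\hat y_R$ gives
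$$
\|\hat y_R-y\|_{(b)}\le2\max_{x\in\mathcal T_R}|\langle x,y-y_R\rangle|\le2a+2\max_{x\in\mathcal T_R}|\langle x,Z_R\rangle|.
$$
Every $x\in\mathcal T_R$ satisfies $\sum_jw_jx_j^2\le b^{-2}$, and $|\mathcal T_R|\le e^{2\Lambda R}$. The last maximum therefore has $L_2$-norm at most $C\sqrt{\Lambda R}\,\sigma_R/b\le C\ell^2\sqrt\Lambda\,a$.

Sum over $R$ and use property 3. The error of one run is $\xi=\xi'+\xi''$, where
$$
\mathbb E\|\xi'\|_1\le a'/8,\qquad\mathbb E\|\xi''\|_w^2\le(a'b/8)^2.
$$
By Cauchy–Schwarz, $(\mathbb E|\xi_j''|)^2\le2\bar w_j\,\mathbb E[(\xi''_j)^2/w_j]$. The set $B_1+bE_{\bar w}$ is closed under decreasing the absolute values of coordinates. Hence $\mathbb E|\xi|\in\frac{a'}4(B_1+bE_{\bar w})$.

By Markov's and Hoeffding's inequalities, the error of the median is at most $4\mathbb E|\xi|$ in every coordinate, except with probability $de^{-\ell/8}\le1/\nu$. ∎

### C.2 Proof of Theorem 2

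Lemma 2 and $\kappa\le2\nu a$ show that $\mathrm{Est}_1$ has expected error at most $Ca'$.

Algorithm 2 stops in step 1 with probability at most $\ell2^{-\ell}\le1/\nu$. This adds at most $2\kappa/\nu\le4a$ to the risk, so we may analyze the algorithm without that test.

Condition on the past at iteration $t$, and let $g^t=\frac1n\sum_ig_i\in\partial f(x^t)$. For the analysis, generate $D_{t,b}$ for every $b$, independently of the coins. With probability at least $1-2/\nu$, it belongs to $2a'B_1+3a'bE_{\bar w}$. Its $\ell_1$-norm is always at most $2\nu a'$. Thus $\mathbb E\|D_{t,b}-\tilde D_{t,b}\|_1\le6a'$.

The expectations of the $D_{t,b}$ telescope to $\mathbb E\,\mathrm{Est}_1$. Consequently,
$$
\|\mathbb E[\hat g^t\mid\text{past}]-g^t\|_1\le C\ell a',\qquad\mathbb E\|\hat g^t\|_{\bar w}^2\le\ell\sum_b\frac T{b^2}(3a'b)^2\le9\ell^2Ta'^2.
$$
For every $x\in[-1,1]^d$, diagonal AdaGrad satisfies the pathwise bound [DHS11]
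$$
\sum_t\langle\hat g^t,x^t-x\rangle\le2\sqrt2\sum_j\Big(\sum_t(\hat g_j^t)^2\Big)^{1/2}\le2\sqrt2\Big(\sum_t\|\hat g^t\|_{\bar w}^2\Big)^{1/2}.
$$
Take expectations, add the bias, divide by $T$, and use convexity. The excess risk is at most $C\ell a'$. ∎

### C.3 The upper bounds in Theorem 1

By [Tal90], there is a matrix $A$ with $d'=O(d\log2d)$ columns such that $Z'=A[-1,1]^{d'}$ satisfies $Z'\subset\mathcal X\subset2\lambda Z'$. Equivalently,
$$
\|A^\top g\|_1\le\|g\|\le2\lambda\|A^\top g\|_1.
$$
The value of (1) for $A^\top K$ on the box is therefore at most $\mathcal W$.

For mean estimation, obtain an estimate $y$ of the mean of the $A^\top g_i$. Return a point $\hat g\in K$ minimizing $\|A^\top\hat g-y\|_1$. Its expected error is $\lesssim\lambda\mathcal W$.

For optimization, put $p(x)=\max_{g\in K}\langle g,x\rangle$ and
$$
\tilde F_i(x)=\min_{y\in\mathcal X}\{F_i(y)+p(x-y)\}+\min_{y\in\mathcal X}p(x-y).
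$$
This function is convex, agrees with $F_i$ on $\mathcal X$, and has subgradients in $2K$. If $y\in\mathcal X$ is $p$-nearest to $x$, then $F_i(y)\le\tilde F_i(x)$, because the first term is $1$-Lipschitz with respect to $p$.

Apply Theorem 2 to the losses $u\mapsto\tilde F_i(2\lambda Au)$, whose subgradients lie in $4\lambda A^\top K$. Return a $p$-nearest point of $\mathcal X$ to $2\lambda A\bar u$. Its excess risk is $\lesssim\lambda\mathcal W$. ∎

### C.4 Proof of Corollary 1

Let $\mathbf 1_j$ be the indicator vector of the first $j$ coordinates, and put $\varphi(j)=\|\mathbf 1_j\|$. By symmetry, $\varphi(j)/j=\max\{a:a\mathbf 1_j\in\mathcal X\}$, which is nonincreasing. Averaging squares over permutations shows that $\varphi(j)/\sqrt j$ is nondecreasing.

For dyadic $r\le d$, let $\theta^r$ have independent symmetric entries in $\{-1,0,1\}$, each nonzero with probability $1/r$. The norm $q(g)=\sum_r\varphi(r)\,\mathbb E|\langle\theta^r,g\rangle|$ is the dual norm of a zonotope. Since $\mathbb E|\langle\theta^r,\mathbf 1_j\rangle|$ is of order $\min\{j/r,\sqrt{j/r}\}$, the two monotonicity properties give
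$$
c\,\varphi(j)\le q(\mathbf 1_j)\le C\varphi(j)\log2d.
$$
Let $g^*$ be the decreasing rearrangement of $|g|$. Splitting $g^*$ into dyadic blocks shows that any norm invariant under signs and permutations is within a factor $O(\log2d)$ of the largest norm of $g_j^*\mathbf 1_j$. Hence Theorem 1 applies with $\lambda=O(\log^32d)$. ∎

## D Proof of Theorem 4

Suppose a $\rho$-zCDP optimizer or mean estimator on $n$ points has worst-case risk at most $\alpha>0$. It gives the following.

**(S)** *Let $r$ be a fixed convex function with subgradients in $K$, and let $n'\le n$. There is a $\rho$-zCDP algorithm on $g_1,\dots,g_{n'}\in K$ that minimizes $r(x)-\langle x,\bar g\rangle$ over $\mathcal X$ with expected error at most $2\alpha n/n'$.*

For an optimizer, use the losses $\frac12(r(x)-\langle x,g_i\rangle)$ and pad with zero losses. For a mean estimator, pad with zero vectors, rescale the estimate, and minimize the resulting objective.

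Apply (S) with $r=0$ to $n'=\lfloor\rho^{-1/2}\rfloor$ copies of $g$ or of $-g$, where $\|g\|=\kappa$. By group privacy and Pinsker's inequality, the two outputs are within total variation distance $1/\sqrt2$. Their expected errors therefore sum to at least $\kappa/2$, and
$$
\kappa\le16\nu\alpha.\tag{10}
$$

Now fix $n_0\le n$ with $\nu_0=n_0\sqrt\rho\ge1$, and put $\alpha_0=\alpha n/n_0$. Fix a symmetric set $P\subset K$ with $|P|\le2e^k$, and let $\Pi=\operatorname{conv}P$. Write $\mu(Q)$ for the mean of a distribution $Q$ on $P$, and $B$ for the unit ball of $\|\cdot\|$.

### D.1 Privacy gives a representation of small divergence

**Lemma 6.** *Let $W$ be finitely supported, and let $T=(T_1,\dots,T_m)\in P^m$ be exchangeable given $W$. Let $Q_W$ be the conditional law of $T_1$, and let $\bar T$ be the average of the $T_i$. Suppose that $b$ is an integer with $n_0/2\le mb\le n_0$, and that*
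$$
I(T_1;T_{2:m}\mid W)+\rho b^2\le\sigma.
$$
*Then there is a distribution $Q'$ on $P$, determined by $(T,W)$, with*
$$
\mathbb E\|\bar T-\mu(Q')\|\le8\alpha_0,\qquad\mathbb E\,\mathrm{KL}(Q'\|Q_W)\le2\sigma.
$$

*Proof.* Put $\theta=\sigma/(4\alpha_0)$ and $r(x)=\theta^{-1}\log\mathbb E_{z\sim Q_W}e^{\theta\langle x,z\rangle}$. The gradients of $r$ lie in $K$. Given $W$, apply (S) to $b$ copies of each $T_i$, and call the output $\hat x$. By group privacy,
$$
I(T_i;\hat x\mid W)\le I(T_i;T_{-i}\mid W)+I(T_i;\hat x\mid T_{-i},W)\le\sigma.
$$
The Donsker–Varadhan inequality gives $\mathbb E[\langle\hat x,T_i\rangle-r(\hat x)]\le\sigma/\theta=4\alpha_0$. Averaging over $i$ and using the accuracy in (S),
$$
\mathbb E\max_{x\in\mathcal X}\{\langle x,\bar T\rangle-r(x)\}\le8\alpha_0.
$$
By the Gibbs variational formula and the minimax theorem, this maximum equals
$$
\min_{Q'}\{\|\bar T-\mu(Q')\|+\theta^{-1}\mathrm{KL}(Q'\|Q_W)\}.
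$$
Take a minimizer. ∎

### D.2 Covering the polytope

**Lemma 7.** *The polytope $\Pi$ is covered by at most $\exp(C\nu_0\sqrt k)$ translates of $\frac12\Pi+C\alpha_0\log(2\nu_0)B$.*

*Proof.* Let $Y$ be any finitely supported random point of $\Pi$. We maintain finitely supported variables $W$ and $Z\in P$, and track three quantities: the *divergence* $I(Z;Y\mid W)$, the *cost* $I(Y;W)$, and the *error* $\mathbb E\|Y-\mathbb E[Z\mid Y,W]\|$.

Suppose Lemma 6 is applied to a tuple $T$ of copies of $Z$ that are independent given $(Y,W)$, and $Z$ is then replaced by a draw from $Q'$. By convexity of the norm and of KL divergence, the error increases by at most $8\alpha_0$ and the new divergence is at most $2\sigma$.

*Initialization.* Take $W$ constant and $\mathbb E[Z\mid Y]=Y$. The divergence is at most $\log|P|\le2k$. If $k>\nu_0^2$, apply Lemma 6 with $m=1$ and $b=n_0$ to reduce it to $2\nu_0^2$ at no cost. The divergence is now at most a power of two $\tau$ with $8\le\tau\le16\min\{k,\nu_0^2\}$.

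*Halving the divergence.* Given such a bound $\tau$, put
$$
b=\min\{n_0,\lfloor\sqrt{\tau/(8\rho)}\rfloor\},\qquad m=\lfloor n_0/b\rfloor.
$$
Then $\rho b^2\le\tau/8$, $mb\ge n_0/2$, and $m\tau\le6\nu_0\sqrt\tau$. Let $Z_1,Z_2,\dots$ be independent copies of $Z$ given $(Y,W)$. The numbers
$$
a_j=I(Z_{j+1};Y\mid W,Z_{1:j})=H(Z_{j+1}\mid W,Z_{1:j})-H(Z\mid Y,W)
$$
are nonincreasing and lie in $[0,\tau]$. So some $j\in\{0,m,\dots,7m\}$ has $a_j-a_{j+m}\le\tau/8$.

Put $W'=(W,Z_{1:j})$ and $T=Z_{j+1:j+m}$. Then
$$
I(T_1;T_{2:m}\mid W')=a_j-a_{j+m-1}\le\tau/8.
$$
Apply Lemma 6 with $W'$ and $\sigma=\tau/4$. The divergence falls to $\tau/2$, and the cost increases by at most $7m\tau\le42\nu_0\sqrt\tau$.

Continue through the step with $\tau=8$. The total cost is at most $C\nu_0\sqrt k$, and the error is at most $\Delta=C\alpha_0\log(2\nu_0)$.

*Decoding.* In the last step, draw $J$ tuples $T$ that are independent given $(Y,W')$, and let $Q_1',\dots,Q_J'$ be the resulting distributions. They have a common conditional mean $\pi$, which is the conditional law of the final $Z$. Thus $\mathbb E\|Y-\mu(\pi)\|\le\Delta$.

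Each $Q_i'$ has $\mathbb E\,\mathrm{KL}(Q'_i\|Q_{W'})\le4$. For $A>1$, its expected mass where its density with respect to $Q_{W'}$ exceeds $A$ is therefore at most $5/\log A$. A variance bound on the remaining part gives
$$
\mathbb E\Big\|\frac1J\sum_iQ'_i-\pi\Big\|_1\le\frac{10}{\log A}+\frac A{\sqrt J}\le\frac1{16}
$$
for suitable absolute constants $A$ and $J$.

Put $\hat Y=\frac1J\sum_i\mu(Q_i')$. The $J$ tuples carry at most $8Jm\le C\nu_0$ further nats about $Y$, so $I(Y;\hat Y)\le C\nu_0\sqrt k$. Since $P$ is symmetric, two distributions on $P$ at $\ell_1$-distance $\delta$ have means that differ by an element of $\delta\Pi$. By Markov's inequality, with probability at least $1/2$,
$$
Y-\hat Y\in D:=\tfrac14\Pi+4\Delta B.
$$

The body $D$ does not depend on the law of $Y$. Take $Y$ uniform on a maximal subset $\mathcal Y\subset\Pi$ whose pairwise differences lie outside $2D$. Then $\hat Y$ identifies $Y$ with probability at least $1/2$, and Fano's inequality gives $\log|\mathcal Y|\le C\nu_0\sqrt k$. By maximality, $\Pi\subset\mathcal Y+2D$. ∎

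### D.3 Completing the proof

Iterate Lemma 7 a total of $L=\lceil\log_2(2\nu)\rceil$ times. The remaining term $2^{-L}\Pi$ has radius at most $8\alpha$ by (10). So for an absolute constant $C_2\ge1$,
$$
e_{C_2L\nu_0\sqrt k}(\Pi)\le CL\,\alpha n/n_0.\tag{11}
$$

Consider any $k$, $R$ and $P$ in (1), and replace $P$ by $P\cup-P$. If $R<2C_2L\sqrt k$, then (10) gives
$$
\frac R{\nu\sqrt k}\,e_R(\Pi)\le\frac{2C_2L\kappa}\nu\le CL\alpha.
$$
Otherwise take $n_0=\lfloor R/(C_2L\sqrt{\rho k})\rfloor$. Then $n_0\le n$, $\nu_0\ge1$, and $n/n_0\le2C_2L\nu\sqrt k/R$. Now (11) gives
$$
\frac R{\nu\sqrt k}\,e_R(\Pi)\le CL^2\alpha.
$$
Taking the supremum shows that $\mathcal W\le C\alpha\log^2(2\nu)$. This proves Theorem 4 and completes the proof of Theorem 1. ∎
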